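\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib,fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cum}{cum}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}

\title{Learning from Aggregate Responses:\\ Statistical versus Computational Cost of the Bag Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To protect sensitive responses, a data curator often splits the samples into bags of size $k$ and reveals only the average response of each bag. Existing theory says that this multiplies the required sample size by $k$. We ask what it costs a learner with limited computation, and answer the question for single-index models with Gaussian features in dimension $d$. We identify an explicit threshold $n_*(d,k)$. With $O(n_*\log d)$ samples, a polynomial-time estimator built from a polynomial of degree $O(\log d)$ recovers the model. With $n_*/(D\log d)^{O(1)}$ samples, no polynomial of degree $D$ in the features does appreciably better than the zero estimator, however it processes the aggregate responses. With unlimited computation, $O(kd)$ samples suffice. Aggregation thus opens a statistical-computational gap in problems that have none when individual responses are available. Depending on the link, the cost of the bag size can be $k^{3/2}$, $k^{5/3}$, $k^2$ or an arbitrarily high power of $k$, while for binary labels it is $k$. We also show how the curator can avoid the extra cost: a single label proportion, computed after thresholding the responses, is optimal in this sense among all permutation-invariant summaries of a bag.
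\end{abstract}

\section{Introduction}

Many prediction systems are trained on responses that their owners would rather not disclose, such as a purchase following an advertisement or the outcome of a medical test. A common compromise is to reveal the responses only in groups. Pooled testing has long worked in this way, and advertising interfaces such as Apple's SKAdNetwork report conversions in aggregate form. The designer of such a system has to choose the size of the groups, and so needs to know how much additional data a given size will cost.

Formally, there are $n=mk$ independent samples $(x_i,y_i)\in\R^d\times\R$, split into disjoint bags $B_1,\dots,B_m$ of size $k$. The learner sees the feature matrix $X\in\R^{n\times d}$ and the averages $\bar y_a=\frac1k\sum_{i\in B_a}y_i$. \citet{JCMBF} compared two ways of fitting a model to such data. The bag-level loss matches $\bar y_a$ to the average prediction in the bag, and the instance-level loss matches it to each individual prediction. For linear regression with noise variance $\sigma^2$, they showed that the bag-level estimator has asymptotic risk $\sigma^2/(\frac{n}{kd}-1)$. It therefore needs $k$ times as many samples as ordinary least squares. For nonlinear models, there are two costs to consider.
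\begin{itemize}[leftmargin=*]
\item {\bf Statistical cost:} the factor by which aggregation increases the sample size when computation is free. Recent work shows that for square loss and several other losses, the worst-case factor over finite model classes is again of order $k$ \citep{BF25,ADGKK}. The estimators behind these results search through the class.
\item {\bf Computational cost:} the corresponding factor for learners that run in polynomial time. Much less is known about it once the training problem is nonconvex.
\end{itemize}

We study the computational cost in the single-index model, the standard model of a learner that has to discover a relevant feature:
\begin{equation}\label{eq:model}
x_i\sim N(0,I_d),\qquad z_i=\ip{x_i}{\theta},\qquad y_i\mid x_i\sim P(\,\cdot\mid z_i),\qquad \|\theta\|=1 .
\end{equation}
The two costs turn out to be different. As an example, let $y=\He_3(z)+\He_4(z)+w$, where $\He_\ell$ is the Hermite polynomial of degree $\ell$ and $w\sim N(0,1)$. From individual responses, $\theta$ can be learned efficiently with about $d$ samples. From aggregate responses, about $kd$ samples suffice for exhaustive search. We show that the threshold for low-degree polynomial estimators is
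\[
\min\{k^{3/2}d,\;k\,d^{3/2}\}
\]
up to logarithmic factors, and that a polynomial-time algorithm attains it.

\subsection{Summary of contributions and organization of the paper}
\begin{enumerate}[leftmargin=*]
\item[$(i)$] In Section~\ref{sec:main} we define a threshold $n_*(d,k)$ in terms of the mixed moments $\E[y^j\He_\ell(z)]$, and prove upper and lower bounds that match it up to logarithmic factors. They hold for every bag size up to any fixed power of $d$. They cover regression with Gaussian noise, binary labels and counts, and they require no smoothness of the link.
\item[$(ii)$] In Section~\ref{sec:disc} we evaluate the threshold. It equals the statistical threshold $kd$ when the regression function has a linear or quadratic Hermite component. In every other case it is larger by a factor of at least $\sqrt{\min(k,d)}$. The exponent of $k$ can be fractional and can be arbitrarily large.
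\item[$(iii)$] In Section~\ref{sec:design} we let the curator choose what to aggregate. We show that one label proportion per bag achieves the same threshold as the entire unordered list of responses. It still does so after being made $\varepsilon$-label differentially private, for any $\varepsilon\ge k^{-1/2}$.
\end{enumerate}
The main technical tool is a low-degree lower bound for \emph{estimating} a hidden non-Gaussian direction (Lemma~\ref{lem:hidden}). A bound for detection would not be enough, because the best estimator exploits a linear signal that can be detected well before it gives a good estimate. All proofs are in the appendix.

\subsection{Related work}

\noindent{\bf Sample complexity of aggregate learning.}
For random bags, the dependence on $k$ was improved in a series of papers \citep{BF23,LCJM,BF25,ADGKK}, the last two of which reach the optimal factor $k$. \citet{BF25} also attain this factor efficiently for linear predictors. \citet{BSR} learn halfspaces efficiently from label proportions under Gaussian features. The hardness results of \citet{FR} and \citet{Saket} are worst-case statements and do not give a sample size threshold as a function of $k$. We are not aware of an earlier result of that kind.

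\medskip
\noindent{\bf Single-index models.}
For $k=1$, methods that correlate the features with $y$ are governed by the \emph{information exponent} $s$, the least $\ell\ge1$ with $\E[y\He_\ell(z)]\neq0$ \citep{DH,BGJ}. Transforming the response can do much better \citep{CM}, and for polynomial links it is enough to take powers of $y$ \citep{LOSW}. \citet{DPLB} showed that the threshold for statistical query algorithms and low-degree tests is governed by the \emph{generative exponent} $s_0$, the least $\ell\ge1$ with $\E[\He_\ell(z)\mid y]\ne0$, and that $d^{\max(1,s_0/2)}$ samples suffice. Our threshold equals this value at $k=1$ and equals $kd^{\max(1,s/2)}$ for very large bags. For fixed $k$, a bag is an instance of the sequence models whose high-dimensional limits were studied by \citet{TCDKZ}.

\medskip
\noindent{\bf Techniques.}
Our upper bound combines known ideas from tensor estimation. These are partial traces \citep{HSSS,DPLB}, power iteration started from weak side information \citep{RM}, and tree-shaped polynomials \citep{MW}. That a low-order signal can speed up the learning of a high-order one was also observed by \citet{BG}. The low-degree framework for estimation and the use of cumulants in it are due to \citet{SW}, and \citet{EGV} bound such cumulants by conditioning on latent variables. Their Gaussian arguments need independent additive noise in every direction. Our features have no such noise along $\theta$, and Lemma~\ref{lem:hidden} removes this requirement. The form of $n_*$ is the one suggested by free-energy barrier heuristics; see \citet{BEHSWZ}.

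\section{Main results}\label{sec:main}

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor, and $G[A]$ is the contraction of the first slots of a tensor $G$ with $A$. The Hermite tensors $\bH_\ell$ are the symmetric tensors defined by $e^{\ip{u}{x}-\|u\|^2/2}=\sum_{\ell\ge0}\ip{\bH_\ell(x)}{u^{\otimes\ell}}/\ell!$. In dimension one they are the polynomials $\He_\ell$. The law of $(z,y)$ is fixed and known. The positive constants $c,C,C_0,\dots$ depend only on this law and on the exponent $\kappa$ in Assumption~\ref{ass:bags}.

\subsection{Intuition: powers of the aggregate response expose lower Hermite degrees}

For $\ell\ge1$, define the \emph{order} of the degree $\ell$ by
\[
j_\ell:=\min\{j\ge1:\ \E[y^j\He_\ell(z)]\ne0\}\in\{1,2,\dots,\infty\}.
\]
The information exponent is $s=\min\{\ell:j_\ell=1\}$. The degrees that matter are
\[
\cI:=\{\ell\le s:\ j_\ell<\infty\}.
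\]
Low degrees are easier to exploit computationally, but those below $s$ are visible only through higher powers of $y$. The learner cannot form $y_i^j$. It can form the $j$-th power of the standardized aggregate $U_a:=\sqrt k\,(\bar y_a-\E y)$, and the next lemma shows that this substitution costs a factor $k^j$.

\begin{lemma}\label{lem:stat}
Suppose that $y$ has finite moments and that the bags are chosen independently of the data. Let $\ell\in\cI$ and $b_\ell=\E[y^{j_\ell}\He_\ell(z)]$. For a batch of bags containing $n'$ samples in total, set
\[
G_\ell:=\frac{k^{j_\ell/2}}{b_\ell\,n'}\sum_{a\in\mathrm{batch}}U_a^{\,j_\ell}\sum_{i\in B_a}\bH_\ell(x_i).
\]
Then $\E G_\ell=\theta^{\otimes\ell}$, and for every tensor $A$,
\[
\Var\ip{G_\ell}{A}\le\tau_\ell\|A\|^2,\qquad \tau_\ell:=C_0\,k^{j_\ell}/n' .
\]
\end{lemma}

The lemma suggests the following heuristic. Suppose that we hold a unit vector $v$ with squared overlap $\ip v\theta^2=q$. The vector $G_\ell[v^{\otimes(\ell-1)}]$ has squared signal $q^{\ell-1}$ and squared noise of order $dk^{j_\ell}/n$. It improves on $v$ when $n\gg dk^{j_\ell}q^{2-\ell}$. Contracting two slots with the identity matrix is as good as holding two vectors with $q=d^{-1/2}$, so this much overlap is free. The learner has to pass through every overlap from $d^{-1/2}$ to $1$, and it may use the best degree at each one. This leads to the threshold
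\begin{equation}\label{eq:nstar}
n_*=n_*(d,k):=\max_{d^{-1/2}\le q\le1}\ \min_{\ell\in\cI}\ d\,k^{j_\ell}q^{2-\ell}.
\end{equation}
Taking $q=1$ shows that $n_*\ge kd$, and taking $\ell=s$ shows that $n_*\le kd^{\max(1,s/2)}$.

\subsection{Single-index models: A precise theory}

We first state the assumptions on the bags and on the response.

\begin{assumption}{\bf (Bags)}\label{ass:bags}
The bags are disjoint, have size $k\le d^\kappa$ for an arbitrary fixed $\kappa$, and are chosen independently of the data.
\end{assumption}

\begin{assumption}{\bf (Response)}\label{ass:resp}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $(\E|y|^p)^{1/p}\le(Cp)^C$ for all $p\ge1$, and $\E[y\mid z]$ is not constant, so that $s<\infty$.
\item Either $y=y'+\sigma w$, where $\sigma>0$ and $w\sim N(0,1)$ is independent of $(z,y')$, or $y$ is integer valued and takes two consecutive values with positive probability.
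\item If $\ell<s$ and $j_\ell=\infty$, then $\E[\He_\ell(z)\mid y]=0$.
\end{enumerate}
\end{assumption}

Part (a) allows links of polynomial growth. Part (b) excludes responses whose sum reveals all the values in the bag, such as $y\in\{0,1,\sqrt2\}$. Part (c) is automatic when $\E e^{c|y|}<\infty$, because $t\mapsto\E[\He_\ell(z)e^{ity}]$ is then analytic in a strip.

\begin{definition}
An estimator $F(X,\bar y)$ has \emph{degree at most $D$} if its entries are polynomials of degree at most $D$ in $X$, whose coefficients are arbitrary measurable functions of $\bar y=(\bar y_1,\dots,\bar y_m)$.
\end{definition}

The sign of $\theta$ need not be identifiable, so we consider the target $\theta^{\otimes2}=\theta\theta^\top$ as well as $\theta$. For both targets the zero estimator has squared error one.

\begin{thm}\label{thm:main}
Consider model~\eqref{eq:model} under Assumptions~\ref{ass:bags} and~\ref{ass:resp}. There are constants $c,C$ such that the following hold for all $d\ge C$.
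\begin{itemize}[leftmargin=*]
\item {\bf Efficient learning above $n_*$:} Let $n\ge Cn_*\log d$. There is an estimator $F$ of degree at most $C\log d$ such that, for every unit vector $\theta$,
\[
\E\|F-\theta\theta^\top\|^2\le C\Big(\frac{n_*}{n}+\frac1{\sqrt d}\Big)\log d .
\]
There is also a polynomial-time algorithm whose output $\hat\theta$ satisfies, with probability at least $0.9$,
\begin{equation}\label{eq:rate}
\min_{\pm}\|\hat\theta\pm\theta\|^2\le C\,\frac{kd}{n}.
\end{equation}
\item {\bf Failure of low degree below $n_*$:} Let $\theta$ be uniform on $\{\pm d^{-1/2}\}^d$, let $1\le D\le d^c$, and let $n\le n_*/(D\log d)^C$. Every estimator $F$ of degree at most $D$ satisfies
\[
\E\|F-\theta^{\otimes t}\|^2\ge1-\frac1{\log d},\qquad t=1,2 .
\]
\item {\bf Unlimited computation:} If $n\ge Ckd$, some estimator satisfies~\eqref{eq:rate} with probability at least $0.9$ for every unit vector $\theta$. Conversely, for $\theta$ uniform on $\{\pm d^{-1/2}\}^d$, every estimator with $\|\hat\theta\|=1$ satisfies
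\[
\E\ip{\hat\theta}{\theta}^2\le C\Big(\frac{n\log(ek)}{kd}+\frac1d\Big).
\]
\end{itemize}
\end{thm}

In particular, for every $\delta>0$ there is $\delta'>0$ such that, for large $d$, polynomials of degree $d^{\delta'}$ fail when $n\le n_*d^{-\delta}$.

\section{Discussion}\label{sec:disc}

\subsection{Comparison between the statistical and computational costs}

The threshold has a closed form.

\begin{coro}\label{cor:form}
If $s\le2$, then $n_*=kd$. If $s\ge3$, then $n_*$ is the smallest of the numbers
\[
k^{j_\ell}d^{\ell/2}\quad(\ell\in\cI,\ \ell\ge2)
\qquad\text{and, if }1\in\cI,\qquad
k^{\gamma_\ell}d\quad(\ell\in\cI,\ \ell\ge3),
\]
where $\gamma_\ell=\frac{(\ell-2)j_1+j_\ell}{\ell-1}$. In this case $n_*\ge kd\sqrt{\min(k,d)}$. In particular, the following values hold, with $w\sim N(0,1)$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Response & $n_*(d,1)$ & $n_*(d,k)$\\
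\hline
any binary label that depends on $z$ & $d^{\max(1,s/2)}$ & $k\,d^{\max(1,s/2)}$\\
$\He_s(z)+\He_{s+1}(z)+w$, \ $s\ge3$ & $d$ & $\min\{k^{2-1/(s-1)}d,\ kd^{s/2}\}$\\
$\He_s(z)+w$, \ $s\ge3$ & $d$ & $\min\{k^2d,\ kd^{s/2}\}$\\
a suitable count in $\{0,\dots,J\}$, \ $J\ge2$ & $d$ & $\min\{k^Jd,\ kd^{2}\}$\\
\hline
\end{tabular}
\end{center}
\end{coro}

For binary labels the cost of aggregation is exactly $k$, because every function of a binary label is affine. In the other three rows there is no gap at $k=1$, so the gap is created by aggregation. The last row shows that no fixed power of $k$ bounds the cost, even for bounded responses.

The fractional exponents arise when two degrees cooperate. In the example of the introduction, take $k\ll d$ and $n\approx k^{3/2}d$. The linear statistic $G_1$, which uses $U_a^2$, only reaches squared overlap $k^{-1/2}$. The cubic statistic $G_3$, which uses $U_a$, is too noisy to be used from the free overlap $d^{-1/2}$. It is just strong enough to amplify the overlap that $G_1$ supplies.

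\subsection{Role of the loss function}

Suppose that we fit the correct regression function $f(z)=\E[y\mid z]$ with a unit parameter $v$. By the Hermite expansion of $f$, the bag-level and instance-level square losses both have expectation
\[
\text{constant}-\frac2k\sum_{\ell\ge s}\frac{(\E[y\He_\ell(z)])^2}{\ell!}\ip v\theta^\ell .
\]
The same is then true of every interpolation between them. These expected losses contain no degree below $s$, and our construction needs $kd^{\max(1,s/2)}$ samples if it is restricted to degree $s$. The savings in the table come from training on powers of the centered aggregate. When the exponent is fractional, the power also changes as the overlap grows.

\subsection{Scope of the lower bound}

The second part of Theorem~\ref{thm:main} is an unconditional statement about polynomials. It is the usual form of evidence for average-case hardness, and the first part shows that this class of estimators is strong enough to reach the threshold. It is not a lower bound against all polynomial-time algorithms. Because of the logarithmic factors, it determines the dependence on $k$ only when $k$ exceeds a power of $\log d$.

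\section{Optimal and differentially private aggregation}\label{sec:design}

The curator need not release the mean. The most informative permutation-invariant summary of a bag is the unordered list of its responses, and we show that one proportion does as well. Recall that a release is \emph{$\varepsilon$-label differentially private} if changing one response changes the probability of any event by a factor of at most $e^\varepsilon$ \citep{DMNS,CH}.

\begin{thm}\label{thm:design}
Consider model~\eqref{eq:model} under Assumption~\ref{ass:bags}, with any real response that is not independent of $z$. Let $s_0$ be its generative exponent, and let $n_0=kd^{\max(1,s_0/2)}$.
\begin{itemize}[leftmargin=*]
\item {\bf One proportion suffices:} There is $y_0\in\R$, depending only on the law of $(z,y)$, such that the first part of Theorem~\ref{thm:main} holds with $n_0$ in place of $n_*$ when the curator releases $\frac1k\sum_{i\in B_a}\mathbf 1\{y_i\le y_0\}$. For $\varepsilon\ge k^{-1/2}$, it still holds after independent Laplace noise of scale $1/(k\varepsilon)$ is added to each proportion. This release is $\varepsilon$-label differentially private.
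\item {\bf No summary does better:} The second part of Theorem~\ref{thm:main} holds with $n_0$ in place of $n_*$, even if the coefficients of $F$ depend arbitrarily on the unordered lists of responses of all the bags.
\end{itemize}
\end{thm}

In the last three rows of the table, thresholding before averaging lowers the threshold to $kd$, although it discards all but one bit of each response.

\section{Conclusion}

We determined, up to logarithmic factors, how many samples low-degree estimators need to learn a single-index model from aggregate responses, and gave a polynomial-time algorithm that attains this number. The statistical cost of bags of size $k$ is a factor of about $k$. The computational cost depends on the link and can be any of a range of higher powers, unless the curator transforms the responses first. It remains open to treat models with several indices, and to remove the logarithmic factors so as to cover fixed $k$.

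\begin{thebibliography}{99}
\small
\bibitem[Applebaum et~al.(2025)]{ADGKK} L.~Applebaum, T.~Dick, C.~Gentile, H.~Kaplan and T.~Koren. Optimal learning from label proportions with general loss functions. arXiv:2509.15145, 2025.
\bibitem[Bandeira et~al.(2022)]{BEHSWZ} A.~Bandeira, A.~El Alaoui, S.~Hopkins, T.~Schramm, A.~Wein and I.~Zadik. The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. \emph{NeurIPS}, 2022.
\bibitem[Bardone and Goldt(2024)]{BG} L.~Bardone and S.~Goldt. Sliding down the stairs: how correlated latent variables accelerate learning with neural networks. \emph{ICML}, 2024.
\bibitem[Ben Arous et~al.(2021)]{BGJ} G.~Ben Arous, R.~Gheissari and A.~Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{JMLR}, 2021.
\bibitem[Brahmbhatt et~al.(2023)]{BSR} A.~Brahmbhatt, R.~Saket and A.~Raghuveer. PAC learning linear thresholds from label proportions. \emph{NeurIPS}, 2023.
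\bibitem[Busa-Fekete et~al.(2023)]{BF23} R.~Busa-Fekete, H.~Choi, T.~Dick, C.~Gentile and A.~Mu\~noz Medina. Easy learning from label proportions. \emph{NeurIPS}, 2023.
\bibitem[Busa-Fekete et~al.(2025)]{BF25} R.~Busa-Fekete, T.~Dick, C.~Gentile, H.~Kaplan, T.~Koren and U.~Stemmer. Nearly optimal sample complexity for learning with label proportions. \emph{ICML}, 2025. arXiv:2505.05355.
\bibitem[Chaudhuri and Hsu(2011)]{CH} K.~Chaudhuri and D.~Hsu. Sample complexity bounds for differentially private learning. \emph{COLT}, 2011.
\bibitem[Chen and Meka(2020)]{CM} S.~Chen and R.~Meka. Learning polynomials in few relevant dimensions. \emph{COLT}, 2020.
\bibitem[Damian et~al.(2024)]{DPLB} A.~Damian, L.~Pillaud-Vivien, J.~Lee and J.~Bruna. Computational-statistical gaps in Gaussian single-index models. \emph{COLT}, 2024.
\bibitem[Dudeja and Hsu(2018)]{DH} R.~Dudeja and D.~Hsu. Learning single-index models in Gaussian space. \emph{COLT}, 2018.
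\bibitem[Dwork et~al.(2006)]{DMNS} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem[Even et~al.(2025)]{EGV} B.~Even, C.~Giraud and N.~Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. Preprint, 2025.
\bibitem[Fish and Reyzin(2017)]{FR} B.~Fish and L.~Reyzin. On the complexity of learning from label proportions. \emph{IJCAI}, 2017.
\bibitem[Hopkins et~al.(2016)]{HSSS} S.~Hopkins, T.~Schramm, J.~Shi and D.~Steurer. Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. \emph{STOC}, 2016.
\bibitem[Janson(1997)]{Janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[Javanmard et~al.(2024)]{JCMBF} A.~Javanmard, L.~Chen, V.~Mirrokni, A.~Badanidiyuru and G.~Fu. Learning from aggregate responses: instance level versus bag level loss functions. arXiv:2401.11081, 2024.
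\bibitem[Lee et~al.(2024)]{LOSW} J.~Lee, K.~Oko, T.~Suzuki and D.~Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. \emph{NeurIPS}, 2024.
\bibitem[Li et~al.(2024)]{LCJM} G.~Li, L.~Chen, A.~Javanmard and V.~Mirrokni. Optimistic rates for learning from label proportions. \emph{COLT}, 2024. arXiv:2406.00487.
\bibitem[Montanari and Wein(2025)]{MW} A.~Montanari and A.~Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. \emph{Probability Theory and Related Fields}, 2025.
\bibitem[Richard and Montanari(2014)]{RM} E.~Richard and A.~Montanari. A statistical model for tensor PCA. \emph{NeurIPS}, 2014.
\bibitem[Saket(2021)]{Saket} R.~Saket. Learnability of linear thresholds from label proportions. \emph{NeurIPS}, 2021.
\bibitem[Schramm and Wein(2022)]{SW} T.~Schramm and A.~Wein. Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics}, 2022.
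\bibitem[Troiani et~al.(2025)]{TCDKZ} E.~Troiani, H.~Cui, Y.~Dandi, F.~Krzakala and L.~Zdeborov\'a. Fundamental limits of learning in sequence multi-index models and deep attention networks: high-dimensional asymptotics and sharp thresholds. \emph{ICML}, 2025.
\end{thebibliography}

\clearpage
\appendix

\section{Proof of Lemma~\ref{lem:stat} and Corollary~\ref{cor:form}}

We write $\|\xi\|_p=(\E|\xi|^p)^{1/p}$, and always take $d$ larger than a suitable constant. We use three standard facts about a standard Gaussian vector $x$ \citep{Janson}. For every tensor $A$, every polynomial $g$ of degree at most $\ell$, and every $p\ge2$,
\begin{equation}\label{eq:gauss}
\E\ip{\bH_\ell(x)}{A}^2\le\ell!\,\|A\|^2,\qquad
\|g(x)\|_p\le(p-1)^{\ell/2}\|g(x)\|_2,\qquad
\E g(x)^2=\sum_{j\ge0}\frac{\|\E\nabla^jg(x)\|^2}{j!}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:stat}}
The component of $x_i$ orthogonal to $\theta$ is independent of $(z_i,y_i)$. The generating function therefore gives $\E[\bH_\ell(x_i)\mid z_i,y_i]=\He_\ell(z_i)\theta^{\otimes\ell}$. For $i\in B_a$, write $U_a=y_i/\sqrt k+R$, where $R$ is independent of $(x_i,y_i)$, and expand $U_a^{j_\ell}$. All powers of $y_i$ below $j_\ell$ are orthogonal to $\He_\ell(z_i)$, so
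\[
\E[U_a^{j_\ell}\bH_\ell(x_i)]=k^{-j_\ell/2}\,b_\ell\,\theta^{\otimes\ell}.
\]
This proves that $G_\ell$ is unbiased.

For the variance, let $g_a=\sum_{i\in B_a}\ip{\bH_\ell(x_i)}{A}$. By~\eqref{eq:gauss}, $\|g_a\|_4^2\le3^\ell\ell!\,k\|A\|^2$. By Rosenthal's inequality, $\E U_a^{4j_\ell}\le C$ uniformly in $k$. Hence $\E(U_a^{j_\ell}g_a)^2\le Ck\|A\|^2$. Summing over the $n'/k$ independent bags gives the claim. \qed

\subsection{Proof of Corollary~\ref{cor:form}}
For $s\le2$, use the two bounds stated after~\eqref{eq:nstar}. Let $s\ge3$. The terms of~\eqref{eq:nstar} with $\ell\ge2$ are nonincreasing in $q$, so if $1\notin\cI$ the maximum is attained at $q=d^{-1/2}$.

Suppose that $1\in\cI$. For $\nu>0$, put $q_\nu=\max\{d^{-1/2},\nu/(dk^{j_1})\}$. Then $n_*\ge\nu$ if and only if $q_\nu\le1$ and $dk^{j_\ell}q_\nu^{2-\ell}\ge\nu$ for all $\ell\in\cI\setminus\{1\}$. The second condition says that $\nu\le k^{j_\ell}d^{\ell/2}$ and $\nu\le k^{\gamma_\ell}d$ for these $\ell$, and the two inequalities coincide for $\ell=2$. It implies the first condition because $\gamma_s\le j_1$. This proves the formula. Since $j_1,j_2\ge2$, every number in the formula is at least $\min\{k^{3/2}d,kd^{3/2}\}$.

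We turn to the table. For binary labels $y^j=y$, so $\cI=\{s\}$. For the next two rows we use Wick's formula. The mean of a product of Hermite polynomials of $z$ is nonnegative, and it is positive exactly when the total degree is even and no degree exceeds the sum of the others. In the second row this gives $j_\ell=2$ for all $\ell<s$. In the third row it gives $j_\ell=2$ for even $\ell<s$. For odd $\ell<s$, it gives $j_\ell=3$ when $s$ is odd, in which case every $\gamma_\ell$ is at least $2$. When $s$ is even, $\E[\He_\ell(z)\mid y]=0$ for odd $\ell$ by symmetry.

For the last row, choose even, mean-zero functions $g,\tilde g$ bounded by $1/2$, with $\E[g\He_2]\ne0$, $\E[\tilde g\He_2]=0$ and $\E[\tilde g\He_4]\ne0$. Small multiples of $\cos z-e^{-1/2}$ and $4e^{1/2}\cos z-e^2\cos2z-3$ have these properties. Set
\[
\Pb(y=t\mid z)=2^{-J}\binom Jt\Big[1+(-1)^tg(z)+\Big(\frac{2t}J-1\Big)\tilde g(z)\Big],\qquad t=0,\dots,J .
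\]
The sum $\sum_t(-1)^t\binom Jt t^j$ vanishes for $j<J$ and not for $j=J$. Hence $\cI=\{2,4\}$, with $j_2=J$ and $j_4=1$. Assumption~\ref{ass:resp} holds in all four rows. \qed

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Efficient learning above the threshold}\label{sec:upper}

Reserve half of the bags for a final step. Split the rest into $\lceil C\log d\rceil$ batches, each with $n'\ge cn/\log d$ samples. Every occurrence of a tensor $G_\ell$ below uses a fresh batch. Put $\eta=C_0n_*/n'$. By the hypothesis on $n$, we may assume that $\eta$ is smaller than any prescribed constant. The definition of $n_*$ says that
\begin{equation}\label{eq:cover}
\text{for every }q\in[d^{-1/2},1]\text{ there is }\ell\in\cI\text{ with }\ d\tau_\ell\,q^{2-\ell}\le\eta .
\end{equation}
We give two constructions of an estimator $F$ with squared error at most $C(\eta+d^{-1/2}\log d)$, and then show that they cover all cases.

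\medskip
\noindent{\bf Matrix products.}
Suppose that $\ell\in\cI$ is even and $\tau_\ell d^{\ell/2}\le\eta$. The matrix $M=G_\ell[I_d^{\otimes(\ell-2)/2}]$ has mean $\theta\theta^\top$, and $\Var(u^\top Mv)\le(\eta/d)\|u\|^2\|v\|^2$ for all $u,v$. Let $\Pi_t=M_t\cdots M_1$ be a product of independent copies, with $\Pi_0=I_d$. The numbers $a_t=\E\|\theta^\top\Pi_t\|^2$ and $\Gamma_t=\E\|\Pi_t\|^2$ satisfy $a_0=1$, $\Gamma_0=d$ and
\[
a_{t+1}\le a_t+\frac\eta d\Gamma_t,\qquad \Gamma_{t+1}\le a_t+\eta\Gamma_t .
\]
Let $T=\lceil\log_2d\rceil$ and assume $\eta\le1/4$. By induction, for $t\le T$,
\[
\Gamma_t\le3+\eta^td,\qquad a_t\le1+\frac{4\eta}3+\frac{3\eta t}d\le1+2\eta .
\]
Thus $\Gamma_T\le4$ and $\Gamma_{T+1}\le1+6\eta$. The estimator $F=\Pi_{T+1}$ has mean $\theta\theta^\top$, so its squared error is at most $6\eta$.

\medskip
\noindent{\bf Trees.}
Suppose that $\ell\in\cI$, $\ell\ge3$ and $q\in[d^{-1/2},1]$ satisfy $d\tau_\ell q^{2-\ell}\le\eta$. Suppose also that one batch yields a vector $v_0$ with mean $\theta$ and with variance at most $1/(qd)$ in every unit direction. Put $p=\ell-1$ and define
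\[
v_{t+1}=G_\ell\big[v_t^{(1)}\otimes\cdots\otimes v_t^{(p)}\big],
\]
where the $v_t^{(i)}$ are independent copies of $v_t$, built from disjoint batches. Then $\E v_t=\theta$ for all $t$. Let $a_t=\E\ip{v_t}\theta^2\ge1$ and $e_t=\E\|v_t\|^2-a_t$. We have $a_0\le1+d^{-1/2}$ and $e_0\le1/q$. Applying Lemma~\ref{lem:stat} conditionally on the copies gives
\begin{equation}\label{eq:rec}
a_{t+1}\le a_t^p+\tau_\ell(a_t+e_t)^p,\qquad e_{t+1}\le d\tau_\ell(a_t+e_t)^p .
\end{equation}

We compare this with the sequence $g_0=1/q$, $g_{t+1}=3^pd\tau_\ell\max(1,g_t)^p$. Assume $3^p\eta\le1/2$. Since $d\tau_\ell\le\eta q^{p-1}$, we have $qg_{t+1}\le\frac12\max(q,qg_t)^p$. It follows that
\[
qg_t\le\max\big(q,\,2^{-p^{t-1}}\big)\qquad(t\ge1).
\]
In particular $g_t\le\sqrt d$ for all $t$. Let $T$ be the least integer with $p^{T-2}\ge\log_2d$. Then $g_{T-1}\le1$, and so $g_T\le3^p\eta$.

By induction on $t\le T$, \eqref{eq:rec} gives
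\[
e_t\le g_t,\qquad a_t\le(1+d^{-1/2})^{1+p+\dots+p^t}\le1+\frac{C\log d}{\sqrt d}\le2 .
\]
Indeed, these bounds at step $t$ imply $a_t+e_t\le3\max(1,g_t)$, whence $e_{t+1}\le g_{t+1}$ and $a_{t+1}\le a_t^p+d^{-1/2}$. Therefore $\E\|v_T\|^2\le1+C(\eta+d^{-1/2}\log d)$. For two independent copies, $F=v_T^{(1)}(v_T^{(2)})^\top$ has mean $\theta\theta^\top$ and squared error $(\E\|v_T\|^2)^2-1$, as required. It uses at most $4p^T\le C\log d$ batches.

\medskip
\noindent{\bf The constructions cover all cases.}
Set $\tau_1=\infty$ if $1\notin\cI$.
\begin{itemize}[leftmargin=*]
\item If $d\tau_1\le\eta$, the outer product of two copies of $G_1$ already has squared error at most $3\eta$.
\item If $\sqrt d\,\tau_1>\eta$, then~\eqref{eq:cover} at $q=d^{-1/2}$ gives $\ell\ge2$ with $\tau_\ell d^{\ell/2}\le\eta$. If $\ell$ is even, use a matrix product. If $\ell$ is odd, use a tree with this $q$ and with $v_0=G_\ell[I_d^{\otimes(\ell-1)/2}]$. Its variance in a unit direction is at most $\tau_\ell d^{(\ell-1)/2}\le1/(qd)$.
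\item Otherwise $q=\eta/(d\tau_1)$ lies in $[d^{-1/2},1)$. At every point of $(q,1]$, \eqref{eq:cover} must hold with some $\ell\ge2$. By continuity it also holds at $q$ with some $\ell\ge2$. If $\ell=2$, use a matrix product. If $\ell\ge3$, use a tree with $v_0=G_1$, noting that $\tau_1\le1/(qd)$.
\end{itemize}
In each case $F$ is multilinear in $O(\log d)$ tensors, each of degree at most $s$ in $X$. It therefore has degree $O(\log d)$ and can be computed in polynomial time. Since $\eta\le Cn_*\log d/n$, the first claim follows.

\medskip
\noindent{\bf Final step.}
For small $\eta$, Markov's inequality gives $\|F-\theta\theta^\top\|\le1/4$ with probability at least $0.95$. A top left singular vector $v$ of $F$ then satisfies $3/4\le\|v^\top F\|\le|\ip v\theta|+1/4$, so $|\ip v\theta|\ge1/2$.

Compute $G_s$ from the reserved bags, and put $u=G_s[v^{\otimes(s-1)}]$ and $\hat\theta=u/\|u\|$. Given $v$, the vector $u$ has mean $\beta\theta$ with $|\beta|\ge2^{1-s}$. Since $j_s=1$, Lemma~\ref{lem:stat} gives $\E[\|u-\beta\theta\|^2\mid v]\le Ckd/n$. Finally $\|\hat\theta-\mathrm{sign}(\beta)\theta\|\le2\|u-\beta\theta\|/|\beta|$, and Markov's inequality yields~\eqref{eq:rate}.

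\subsection{Failure of low degree below the threshold}\label{sec:lower}

The proof rests on two lemmas, which are proved in Appendix~\ref{sec:inter}. The first concerns an arbitrary vector hidden along an unknown direction of a Gaussian matrix.

\begin{lemma}\label{lem:hidden}
Let $\theta$ be uniform on $\{\pm d^{-1/2}\}^d$, let $W\in\R^{n\times d}$ have i.i.d.\ $N(0,1)$ entries, and let $Z\in\R^n$ have finite moments. Assume that the three are independent, and put $X=Z\theta^\top+W(I_d-\theta\theta^\top)$. Let $Q_\ell\in(\R^n)^{\otimes\ell}$ be tensors such that, as formal power series in $u$,
\[
\log\E e^{\ip uZ}-\tfrac12\|u\|^2=\sum_{\ell\ge1}\ip{Q_\ell}{u^{\otimes\ell}} .
\]
Let $D\ge1$ and $\Delta=(5D)^4$. Suppose that some $q\in[d^{-1/2},1/\Delta]$ satisfies
\begin{equation}\label{eq:cond}
\|Q_\ell\|^2\le d\,q^{2-\ell}\Delta^{-\ell}\qquad(1\le\ell\le D).
\end{equation}
Then every polynomial $F$ of degree at most $D$ satisfies $\E\|F(X)-\theta^{\otimes t}\|^2\ge1-\Delta q$ for $t=1,2$.
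\end{lemma}

The second lemma is a converse to Lemma~\ref{lem:stat}. It shows that no function of an aggregate response is much more informative than its powers. Label the samples of a bag by $1,\dots,k$. For $\alpha\in\mathbb Z_{\ge0}^k$, put $|\alpha|=\sum_i\alpha_i$ and
\[
\zeta_\alpha=\E\Big[\prod_{i=1}^k\He_{\alpha_i}(z_i)\Bigm|\bar y_a\Big],
\qquad
\omega_\ell=\begin{cases}k^{-j_\ell}&\ell\in\cI,\\0&\ell<s,\ \ell\notin\cI,\\k^{-1}&\ell>s.\end{cases}
\]

\begin{lemma}\label{lem:agg}
Let $n\le n_*$ and $D\ge1$. There is $\Lambda_0=(D\log d)^{C}$ such that, with probability at least $1-1/d$, every bag satisfies
\begin{equation}\label{eq:zeta}
\zeta_\alpha^2\le\Lambda_0^{|\alpha|}\prod_{i:\,\alpha_i>0}\omega_{\alpha_i}\qquad\text{for all $\alpha$ with }1\le|\alpha|\le D .
\end{equation}
\end{lemma}

The law of the pairs $(z_i,y_i)$ does not depend on $\theta$. Conditionally on $\bar y$, the matrix $X$ therefore has the form in Lemma~\ref{lem:hidden} with $Z=(z_i)_{i\le n}$, and the blocks $Z_a=(z_i)_{i\in B_a}$ are independent. Fix a value of $\bar y$ for which~\eqref{eq:zeta} holds. We verify~\eqref{eq:cond}.

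Let $\bar\omega_\ell=\max_{\ell'\le\ell}\omega_{\ell'}$, and note that $k\bar\omega_\ell\le1$. For one bag,
\[
\E\big[e^{\ip u{Z_a}-\|u\|^2/2}\bigm|\bar y_a\big]=\sum_\alpha\frac{\zeta_\alpha u^\alpha}{\alpha!}=1+\sum_{\ell\ge1}\ip{M_\ell}{u^{\otimes\ell}},
\]
where we choose $M_\ell$ to have one entry $\zeta_\alpha/\alpha!$ for each $\alpha$ with $|\alpha|=\ell$, and zeros elsewhere. The nonzero entries of $\alpha$ form a composition $\ell_1+\dots+\ell_r=\ell$. There are at most $2^\ell$ compositions, and each comes from at most $k^r$ multi-indices. Hence, for $\ell\le D$,
\[
\|M_\ell\|^2\le\Lambda_0^\ell\sum_{r}\sum_{\ell_1+\dots+\ell_r=\ell}\ \prod_{i=1}^r(k\omega_{\ell_i})\le(2\Lambda_0)^\ell\,k\bar\omega_\ell .
\]
The degree-$\ell$ coefficient of the logarithm is the sum, over compositions of $\ell$, of the tensors $\frac{(-1)^{r-1}}rM_{\ell_1}\otimes\dots\otimes M_{\ell_r}$. Its squared norm is therefore at most $(8\Lambda_0)^\ell k\bar\omega_\ell$. Different bags occupy disjoint coordinates, so
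\begin{equation}\label{eq:Q}
\|Q_\ell\|^2\le n\,(8\Lambda_0)^\ell\,\bar\omega_\ell .
\end{equation}

Let $q_*$ attain the maximum in~\eqref{eq:nstar}. Put $\Lambda=8\Lambda_0\Delta\log d$ and $q=\min(q_*,1/\Lambda)$. If $D\le d^c$ with $c$ small, then $q\ge d^{-1/2}$. Since $q_*/\Lambda\le q\le q_*$, we have
\[
k^{-j_{\ell'}}q^{\ell'-2}\le\Lambda d/n_*\qquad\text{for all }\ell'\in\cI .
\]
Either $\bar\omega_\ell=0$, and~\eqref{eq:cond} is trivial, or $\bar\omega_\ell=k^{-j_{\ell'}}$ for some $\ell'\in\cI$ with $\ell'\le\ell$. In the second case, \eqref{eq:Q} and $\Lambda q\le1$ give
\[
\|Q_\ell\|^2q^{\ell-2}\Delta^\ell\le n\,k^{-j_{\ell'}}q^{-2}(\Lambda q)^{\ell}\le n\,k^{-j_{\ell'}}q^{-2}(\Lambda q)^{\ell'}\le\frac{n\Lambda^{s+1}}{n_*}\,d .
\]
Thus~\eqref{eq:cond} holds when $n\le n_*/\Lambda^{s+1}$, which follows from the hypothesis on $n$. By Lemma~\ref{lem:hidden}, the conditional squared error is at least $1-\Delta q\ge1-1/(8\log d)$. This holds with probability at least $1-1/d$ over $\bar y$, which proves the claim.

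\subsection{Unlimited computation}

Take a $\frac1{4s}$-net of the unit sphere with at most $(12s)^d$ points. It contains a point with $\ip v\theta^s\ge3/4$. If $n\ge Ckd$, we can split half of the bags into $C_1d$ batches with $\tau_s\le1/256$, where $C_1$ is as large as we wish. For each $v$ in the net, take the median over the batches of $\ip{G_s}{v^{\otimes s}}$. By the inequalities of Chebyshev and Hoeffding, it is within $1/8$ of $\ip v\theta^s$ except with probability $e^{-C_1d/8}$. By a union bound, with probability at least $0.95$ the point with the largest median satisfies $\ip v\theta^s\ge1/2$. The final step of Appendix~\ref{sec:upper} then gives~\eqref{eq:rate}.

For the converse, let $\mathsf I$ be the mutual information between $\theta$ and $(X,\bar y)$. The matrix $X$ is independent of $\theta$, and the bag sums $S_a=k\bar y_a$ are independent given $(X,\theta)$. Hence $\mathsf I\le\sum_a[\mathsf h(S_a)-\mathsf h(S_a\mid X,\theta)]$, where $\mathsf h$ is differential or discrete entropy. Each term is at most $\frac12\log(\Var(y)/\sigma^2)$ in the Gaussian case, and at most $\frac12\log(2\pi e(k\Var(y)+\frac1{12}))$ in the integer case. So $\mathsf I\le Cm\log(ek)$.

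For a fixed unit vector $v$, the variable $\sqrt d\ip v\theta$ is $1$-subgaussian, so $\E e^{d\ip v\theta^2/4}\le\sqrt2$. The Donsker--Varadhan inequality now gives $\frac d4\E\ip{\hat\theta}\theta^2\le\mathsf I+\log\sqrt2$. \qed

\section{Proof of Theorem~\ref{thm:design}}

The Gaussian law is determined by its moments, so $s_0<\infty$. The signed measure $A\mapsto\E[\He_{s_0}(z)\mathbf 1\{y\in A\}]$ is nonzero, and hence it is nonzero on some half-line $(-\infty,y_0]$. The binary label $\mathbf 1\{y\le y_0\}$ has information exponent $s_0$, so its threshold is $n_0$ by Corollary~\ref{cor:form}.

Changing one response changes one proportion by at most $1/k$, so the Laplace noise gives $\varepsilon$-label differential privacy. The noise adds to $U_a$ an independent Laplace variable of scale $1/(\sqrt k\varepsilon)\le1$. The proof of Lemma~\ref{lem:stat} is unaffected, since this variable can be absorbed into $R$ and the moments of $U_a$ remain bounded. Appendix~\ref{sec:upper} uses only that lemma, which proves the first claim.

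For the second claim we repeat Appendix~\ref{sec:lower}, conditioning on the unordered lists. We take $s=s_0$, $\cI=\{s_0\}$ and $j_{s_0}=1$, so that~\eqref{eq:nstar} equals $n_0$. Only~\eqref{eq:zeta} needs a new proof.

Let $g_\ell(y)=\E[\He_\ell(z)\mid y]$, and let $\ell_1,\dots,\ell_r$ be the nonzero entries of $\alpha$. By exchangeability,
\[
\zeta_\alpha=\frac{1}{k(k-1)\cdots(k-r+1)}\sum_{i_1,\dots,i_r\text{ distinct}}\ \prod_{t=1}^rg_{\ell_t}(y_{i_t}).
\]
This vanishes if some $\ell_t<s_0$. Otherwise, expand the $p$-th moment of the sum for even $p$. Each $g_\ell$ has mean zero, so a term vanishes unless every index in it occurs at least twice. At most $k^{rp/2}(rp)^{rp}$ terms remain. By H\"older's inequality, Jensen's inequality and~\eqref{eq:gauss}, each is at most $\|\prod_t\He_{\ell_t}(z_t)\|_p^p\le(pD)^{p|\alpha|/2}$ in absolute value. The denominator is at least $(k/e)^r$, so
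\[
\|\zeta_\alpha\|_p\le(erp)^r(pD)^{|\alpha|/2}k^{-r/2}.
\]
By Markov's inequality, $|\zeta_\alpha|\le e\|\zeta_\alpha\|_p$ except with probability $e^{-p}$. Each of the $m\le n_0$ bags has at most $2^D$ distinct variables $\zeta_\alpha$. Taking $p=2\lceil CD\log d\rceil$ and a union bound proves~\eqref{eq:zeta}. \qed

\section{Proof of Intermediate Lemmas}\label{sec:inter}

\subsection{Proof of Lemma~\ref{lem:hidden}}

We first express correlations with $\theta$ through the mean derivatives of $F$, and bound the coefficients in this expression. We then bound the mean derivatives by the norm of $F$.

\medskip
\noindent{\bf Step 1: A cumulant expansion.}
For $t\ge1$, let $K_{t,h}$ be tensors such that, as formal power series in $T\in\R^{n\times d}$,
\begin{equation}\label{eq:ratio}
\frac{\E[\theta^{\otimes t}e^{\ip TX}]}{\E e^{\ip TX}}=\sum_{h\ge0}K_{t,h}[T^{\otimes h}].
\end{equation}
Then every polynomial $g$ satisfies
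\begin{equation}\label{eq:expand}
\E[\theta^{\otimes t}g(X)]=\sum_{h\ge0}K_{t,h}\big[\E\nabla^hg(X)\big].
\end{equation}
Indeed, for $g(X)=e^{\ip TX}$ this is~\eqref{eq:ratio}, and comparing coefficients of $T$ gives it for every monomial.

Integrating over $Z$ and $W$ gives
\[
\E[e^{\ip TX}\mid\theta]=e^{\|T\|^2/2+H},\qquad H=\sum_{\ell\ge1}\ip{Q_\ell}{(T\theta)^{\otimes\ell}} .
\]
The left side of~\eqref{eq:ratio} is therefore $\E[\theta^{\otimes t}e^H]/\E e^H=\sum_{r\ge0}\frac1{r!}\cum(\theta^{\otimes t},H,\dots,H)$, where the joint cumulant has $r$ copies of $H$. Up to the ordering of the indices, we may take
\begin{equation}\label{eq:K}
K_{t,h}=\sum_{r\ge0}\frac1{r!}\sum_{\ell_1+\dots+\ell_r=h}Q_{\ell_1}\otimes\dots\otimes Q_{\ell_r}\otimes\cum(\theta^{\otimes t},\theta^{\otimes\ell_1},\dots,\theta^{\otimes\ell_r}),
\end{equation}
where all $\ell_i\ge1$. In particular $K_{t,0}=\E\theta^{\otimes t}$.

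\medskip
\noindent{\bf Step 2: Bounding the coefficients.}
Let $t\le2D$, $h\le D$ and $N=t+h\le3D$. An entry of the cumulant tensor in~\eqref{eq:K} is indexed by a tuple in $[d]^N$, split into $r+1\le N$ blocks. It equals $d^{-N/2}$ times a joint cumulant of $r+1$ variables with values $\pm1$. By the moment-cumulant formula, such a cumulant is at most $(r+1)^{r+1}\le N^N$ in absolute value.

The entry vanishes unless two conditions hold.
\begin{itemize}[leftmargin=*]
\item Every value occurs an even number of times in the tuple, by the sign symmetry of each coordinate of $\theta$. The tuple then has at most $N/2$ distinct values.
\item The blocks are connected through shared values, since a joint cumulant vanishes when its arguments split into two independent groups. The tuple then has at most $N-r$ distinct values.
\end{itemize}
At most $N^Nd^{\min(N/2,N-r)}$ tuples meet both conditions. Consequently,
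\[
\|\cum(\theta^{\otimes t},\theta^{\otimes\ell_1},\dots,\theta^{\otimes\ell_r})\|^2\le N^{3N}\min(d^{-N/2},d^{-r})\le N^{3N}d^{-r}q^{N-2r}.
\]
The last step holds because $d^{-r}q^{N-2r}$ is monotone in $q$, with values $d^{-N/2}$ and $d^{-r}$ at the endpoints of $[d^{-1/2},1]$.

By~\eqref{eq:cond}, $\prod_i\|Q_{\ell_i}\|^2\le d^rq^{2r-h}\Delta^{-h}$. Put $A=(3D)^{3/2}$. Each of the at most $2^h$ terms of~\eqref{eq:K} then has norm at most $A^{t+h}q^{t/2}\Delta^{-h/2}$. Since $2A\sqrt{D/\Delta}\le1/2$, we obtain
\begin{equation}\label{eq:eta}
\eta_t:=\sum_{h=0}^DD^{h/2}\|K_{t,h}\|\le2(A\sqrt q)^t\qquad(1\le t\le2D).
\end{equation}

\medskip
\noindent{\bf Step 3: Bounding the mean derivatives.}
Let $F$ be a tensor-valued polynomial of degree at most $D$. Put
\[
\nu=(\E\|F(X)\|^2)^{1/2},\qquad\mu=\max_{0\le j\le D}D^{-j/2}\|\E\nabla^jF(X)\|<\infty .
\]
We claim that $\mu\le2\nu$. Let $P=I_d-\theta\theta^\top$, and condition on $(\theta,Z)$. The $j$-th derivative of $F(Z\theta^\top+WP)$ in $W$ is $P^{\otimes j}\nabla^jF$, where $P$ acts on the column index of each derivative. The last identity in~\eqref{eq:gauss}, followed by Jensen's inequality over $(\theta,Z)$, gives
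\[
\|\E[P^{\otimes j}\nabla^jF]\|\le\sqrt{j!}\,\nu\le D^{j/2}\nu .
\]

It remains to remove the projections. Expand $P^{\otimes j}$ as the identity plus signed terms in which $\theta\theta^\top$ acts on $t\ge1$ of the $j$ slots. There are at most $D^t$ such terms for each $t$. Apply~\eqref{eq:expand} to $\theta^{\otimes2t}$ and the entries of $\nabla^jF$. It shows that the expectation of such a term is a sum, over $h$, of contractions of $K_{2t,h}$ with $\E\nabla^{j+h}F$. A contraction of one tensor with another has norm at most the product of their norms, so the expectation has norm at most $\eta_{2t}D^{j/2}\mu$. Dividing by $D^{j/2}$, maximizing over $j$ and using~\eqref{eq:eta}, we get
\[
\mu\le\nu+\mu\sum_{t=1}^DD^t\eta_{2t}\le\nu+2\mu\sum_{t\ge1}(DA^2q)^t\le\nu+\frac\mu2,
\]
because $DA^2q\le27/625$. This proves the claim.

Finally, let $t\in\{1,2\}$. By~\eqref{eq:expand} and~\eqref{eq:eta},
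\[
\E\ip{F(X)}{\theta^{\otimes t}}\le\eta_t\mu\le4A\sqrt q\,\nu\le\sqrt{\Delta q}\,\nu .
\]
Hence $\E\|F-\theta^{\otimes t}\|^2\ge\nu^2-2\sqrt{\Delta q}\,\nu+1\ge1-\Delta q$. \qed

\subsection{Proof of Lemma~\ref{lem:agg}}

The idea is that the other responses in the bag smooth the sum on the scale $\sqrt k$. The likelihood of a few responses is then close to a polynomial in them, and its terms of low degree are orthogonal to the relevant Hermite polynomials.

Let $S=y_1+\dots+y_k$, and let $f$ be its density in the Gaussian case or its mass function in the integer case. Put $L=C_1D\log d$, with $C_1$ large. By Chebyshev's inequality,
\[
\Pb\big(f(S)<e^{-L}\big)\le\Pb\big(|S-\E S|>e^{L/2}\big)+3e^{-L/2}\le\frac1{nd},
\]
since $k$ and $n$ are bounded by powers of $d$. By a union bound over the bags, it suffices to prove~\eqref{eq:zeta} at each value $S=u$ with $f(u)\ge e^{-L}$.

By symmetry, assume that the nonzero entries of $\alpha$ are $\alpha_1,\dots,\alpha_r$. If some $\omega_{\alpha_i}$ is zero, then $\zeta_\alpha=0$, by Assumption~\ref{ass:resp}(c) and conditioning on all the responses. Otherwise define the integer $J$ by $\prod_{i\le r}\omega_{\alpha_i}=k^{-J}$. Then $J\le C|\alpha|$, and $k^J\le e^L$ for large $C_1$. Set
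\[
h=\prod_{i\le r}\He_{\alpha_i}(z_i),\qquad V=\sum_{i\le r}y_i .
\]
A monomial in $y_1,\dots,y_r$ of degree less than $J$ contains some $y_i$ to a power less than $j_{\alpha_i}$. By independence,
\begin{equation}\label{eq:vanish}
\E[hV^j]=0\qquad(0\le j<J).
\end{equation}

By~\eqref{eq:gauss} and Assumption~\ref{ass:resp}(a), $\|h\|_p\le(pD)^{|\alpha|/2}$ and $\|V\|_p\le D(Cp)^C$. Markov's inequality with $p=L^2$ shows that, for some $C_2\ge1$, the event
\[
\cE=\{|h|\le L^{C_2|\alpha|},\ |V|\le L^{C_2}\}
\]
fails with probability at most $2e^{-L^2}$. Call a quantity \emph{negligible} if its absolute value is at most $e^{-cL^2+CL\log L}$. For large $d$, a negligible quantity is at most $e^{-2L}\le k^{-J/2}f(u)$. By H\"older's inequality, $\E[|h|(1+|V|)^J\mathbf 1_{\cE^c}]$ is negligible. It is therefore enough to prove that
\begin{equation}\label{eq:goal}
|\zeta_\alpha|\,f(u)\le L^{C|\alpha|}k^{-J/2}f(u)+\text{negligible}.
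\end{equation}

\medskip
\noindent{\bf Small bags.}
Suppose that $k\le L^{2C_2+4}$. We have $\zeta_\alpha f(u)=\E[h\,f(u\mid z_1,\dots,z_k)]$, where the conditional density or mass function is bounded by a constant. Splitting on $\cE$ gives $|\zeta_\alpha|f(u)\le L^{C_2|\alpha|}f(u)+\text{negligible}$. This implies~\eqref{eq:goal}, because $k^{J/2}\le L^{C|\alpha|}$.

\medskip
\noindent{\bf Large bags.}
Suppose that $k>L^{2C_2+4}$, so that $r\le k/2$. Let $f_r$ be the density or mass function of $S-V$. Then
\[
\zeta_\alpha f(u)=\E[h\,f_r(u-V)],\qquad f(u)=\E f_r(u-V).
\]
We first show that
\begin{equation}\label{eq:mix}
f_r(\cdot)=(1-\delta)\,\E\varphi(\cdot-R)+\delta\,\tilde f(\cdot),\qquad0\le\delta\le e^{-ck},\quad0\le\tilde f\le1,
\end{equation}
for a random variable $R$ and an explicit kernel $\varphi$ centered at a point $w_0$.

In the Gaussian case, take $\delta=0$, $w_0=0$, and let $\varphi$ be the $N(0,(k-r)\sigma^2)$ density.

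In the integer case, the law of $y$ is a mixture in which one component, of positive weight, is a fair coin on two consecutive integers. Except with probability $\delta\le e^{-ck}$, at least $k'=\lfloor c_1k\rfloor$ of the responses $y_{r+1},\dots,y_k$ come from this component. Separating the first $k'$ coins gives~\eqref{eq:mix}, with $w_0=k'/2$ and with the binomial mass function
\[
\varphi(w)=\frac{2^{-k'}\,k'!}{\Gamma(w+1)\,\Gamma(k'-w+1)} .
\]

In both cases the density or mass function $\varphi$ is bounded by a constant and has two further properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item It is at most $Ce^{-cL^2}$ at distance at least $L\sqrt k/2$ from $w_0$.
\item It extends analytically and without zeros to the complex disc $|w-w_0|\le2L\sqrt k$, and $|\varphi'/\varphi|\le CL/\sqrt k$ on this disc.
\end{enumerate}
For the Gaussian density both are immediate. For the binomial, (i) is Hoeffding's inequality. For (ii), note that $(\log\varphi)'$ vanishes at $w_0$. On the disc, both arguments of $\Gamma$ have real part at least $k'/4$. The formula $(\log\Gamma)''(w)=\sum_{i\ge0}(w+i)^{-2}$ then gives $|(\log\varphi)''|\le C/k$, which proves (ii).

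Take $R$ independent of $(h,V)$, fix its value, and put $w=u-R$. If $|w-w_0|>L\sqrt k$, then $\E[h\varphi(w-V)]$ is negligible, by (i) on $\cE$ and by boundedness on $\cE^c$.

Suppose instead that $|w-w_0|\le L\sqrt k$, and let $\rho=\sqrt k/L\ge2L^{C_2}$. By (ii), $|\varphi(w-v)|$ is within a constant factor of $\varphi(w)$ for all complex $v$ with $|v|\le\rho$. Let $\pi$ be the Taylor polynomial of degree $J-1$ of $v\mapsto\varphi(w-v)$ at zero. By Cauchy's estimates, the $j$-th Taylor coefficient is at most $C\varphi(w)\rho^{-j}$ in absolute value. Hence $|\pi(V)|\le C(1+|V|)^J$ always, and on $\cE$,
\[
|\varphi(w-V)-\pi(V)|\le C\Big(\frac{L^{C_2+1}}{\sqrt k}\Big)^J\varphi(w-V).
\]
By~\eqref{eq:vanish}, $\E[h\,\pi(V)]=0$. Subtracting this and splitting on $\cE$ gives
\[
|\E[h\varphi(w-V)]|\le L^{C|\alpha|}k^{-J/2}\,\E\varphi(w-V)+\text{negligible}.
\]
This bound now holds uniformly over all values of $R$. We average it over $R$ and use~\eqref{eq:mix}. Since $(1-\delta)\E\varphi(u-R-V)\le f(u)$ and $\delta\,\E|h|$ is negligible, we obtain~\eqref{eq:goal}. \qed

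\end{document}
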